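# Universal spectrum and minimal roughness of optimal control at the microscale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The protocol that moves a harmonic trap through a linear medium with the least mean work is known to be time-reversal symmetric, whatever the memory of the medium. Here we determine how far this universality extends. We consider one-dimensional protocols of bounded variation and all passive linear media that obey a weak (Paley–Wiener) dissipation condition. A protocol is optimal in some such medium if and only if it uses the whole time interval and its Fourier spectrum has only real, simple zeros, subject to one summability condition. This leads to two sharp limits on smoothness. An optimal protocol can have a concave modulus of continuity $\phi$ if and only if $\int_0^1 dt/\phi(t)<\infty$. It can do so for a non-null set of durations in a single medium if and only if $\int_0^1 dt/\phi(t)^2<\infty$. Memory can therefore remove the familiar jumps, but never the infinite initial speed. In every such medium and for almost every duration, limiting the trap speed to $v$ costs an excess work that decays more slowly than $v^{-2}$, and the exponent 2 is sharp.

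---

Dragging a colloid with optical tweezers is a standard test case for energy-efficient control of small systems. In a viscous liquid, the cheapest protocol is a ramp framed by two jumps [1]. With inertia, the jumps are accompanied by δ-shaped kicks [2]. Most environments of practical interest have memory, and their memory kernel is seldom known well. Properties shared by the optimal protocols of all media are therefore especially useful.

Loos, Monter, Ginot and Bechinger [3] identified one such property. For linear generalized Langevin equations, they showed that a process is optimal exactly when both the protocol and the mean trajectory are time-reversal symmetric. The symmetry of the protocol also appears in linear response theory [4]. Later studies treated other boundary conditions [5–7] and, for a viscous liquid, actuators of limited speed [8].

The same minimization arises in the theory of optimal trading. Results from that field show that the optimum has end jumps if the relaxation function is convex with finite initial slope [9], and that its velocity is convex if the relaxation function is completely monotone [10]. Whether the jumps survive an infinite initial slope was left open in Ref. [10]. These results do not tell us which protocols can be optimal in a general linear medium, or whether a suitable medium could make the optimum smooth.

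Here we answer both questions. Theorem 1 lists all optimal protocols of bounded variation in dissipative linear media. Theorems 2 and 3, our main results, give lower bounds on their roughness and on the cost of smoothing them, together with media showing that the bounds are sharp.

The tools behind Theorem 1 are classical. Real zeros of reproducing kernels, orthogonal sampling series, and the construction of spectral densities from Herglotz functions belong to the theory of Krein and de Branges [11,12]. Sums like the one in condition (iii) below are familiar from indeterminate moment problems [13]. We adapt these tools and give direct proofs. To our knowledge, the thresholds in Theorems 2 and 3 are new.

## I. Setup

As in Ref. [3], the particle obeys

$$m\ddot X+\int_{-\infty}^t\Gamma(t-t')\dot X(t')\,dt'=-\kappa(X-\lambda)+\xi(t),\tag{1}$$

with zero-mean noise $\xi$, and its mean position $x=\langle X\rangle$ vanishes for $t\le0$. We take the total trap displacement as the unit of length. A *protocol* of duration $T$ is a right-continuous function of bounded variation with $\lambda=0$ for $t<0$ and $\lambda=1$ for $t\ge T$. It may jump and reverse direction.

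Averaging Eq. (1) gives

$$\lambda(t)-x(t)=\int_{[0,t]}\Psi(t-s)\,d\lambda(s),\qquad \tilde\Psi(y)=\frac{Z(y)}{\kappa+yZ(y)},\tag{2}$$

where a tilde denotes the Laplace transform and $Z(y)=my+\tilde\Gamma(y)$ is the impedance. We extend the *relaxation function* $\Psi$ evenly. In units of $\kappa/2$, the mean work is

$$W[\lambda]=\iint\Psi(t-s)\,d\lambda(t)\,d\lambda(s).\tag{3}$$

Its infimum over protocols of duration $T$ is denoted by $W^*(T)$. A protocol is *optimal* if it attains this value.

We call the medium *dissipative* if $\Psi(t)=\int e^{i\omega t}\sigma(d\omega)$ for an even probability measure $\sigma$ whose absolutely continuous part has a density $S$ with

$$\int\frac{\ln S(\omega)}{1+\omega^2}\,d\omega>-\infty .\tag{4}$$

Positivity of $\sigma$ is passivity: no motion of the trap extracts work. Since $S=\kappa\operatorname{Re}Z(i\omega)/(\pi|\kappa+i\omega Z(i\omega)|^2)$, the Paley–Wiener condition (4) only asks that the friction not be extremely small over whole frequency ranges. Viscous liquids, Maxwell fluids, power-law memory and hydrodynamic backflow all satisfy it.

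Conversely, every such $\sigma$ arises from a passive impedance. For $\operatorname{Re}y>0$, the Cauchy–Schwarz inequality gives $\operatorname{Re}\tilde\Psi>|\tilde\Psi|^2\operatorname{Re}y$, so $Z=\kappa/(1/\tilde\Psi-y)$ has positive real part. As for a viscous liquid, $\Gamma$ may be a generalized function. We call a dissipative medium *completely monotone* if $\Psi$ is a positive mixture of decaying exponentials, as in overdamped viscoelastic fluids.

## II. Spectral law of optimal control

Define the spectra of the protocol and of the mean trajectory as the entire functions

$$F(z)=\int_{[0,T]}e^{iz(t-T/2)}\,d\lambda(t),\qquad G(z)=\int_0^Te^{iz(t-T/2)}\,dx(t).\tag{5}$$

Then $F(0)=1$ and $W=\int|F|^2d\sigma$.

**Theorem 1.** *A protocol of duration $T$ is optimal in at least one dissipative medium if and only if*

*(i) the support of $d\lambda$ contains $0$ and $T$;*

*(ii) all zeros of $F$ are real and simple, say $\pm\omega_k$ with $0<\omega_1<\omega_2<\cdots$;*

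*(iii) $\displaystyle\sum_{k\ge1}\frac1{\omega_k^2\,|F'(\omega_k)|}<\infty$.*

*Such a protocol is optimal in a given dissipative medium exactly when*

$$\Psi(t)=p_0+2\sum_{k\ge1}p_k\cos\omega_kt\qquad(|t|\le T)\tag{6}$$

*for weights satisfying*

$$p_k>0,\qquad p_0+2\sum_{k\ge1}p_k=1,\qquad\sum_{k\ge1}\frac1{p_k\,\omega_k^4\,F'(\omega_k)^2}<\infty.\tag{7}$$

*Every such sequence of weights occurs in some dissipative medium. In that medium $W^*=p_0$, the zeros of $G$ are real and simple, and its positive zeros alternate with the $\omega_k$.*

The proof is in Appendix A, but the reason for real zeros is short. If $F$ had a nonreal zero $w$, we could replace its factor $1-z/w$ by $1-z\operatorname{Re}(1/w)$. This keeps the duration and the displacement and lowers $|F|$ at almost every real frequency. The real part of the new protocol is then cheaper in every dissipative medium.

Conditions (i) and (ii) imply

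$$F(z)=\prod_{k\ge1}\left(1-z^2/\omega_k^2\right).\tag{8}$$

The symmetry of the protocol found in Ref. [3] is the statement that this function is even. Equation (6) gives it a physical reading. For the duration of the protocol, the mean response is that of a frictionless set of oscillators, and the optimal protocol leaves every oscillating mode unexcited.

Equation (8) also yields infinitely many further constraints. As for Lee–Yang measures [14], the even cumulants of $d\lambda$ alternate in sign:

$$K_{2n}=(-1)^{n-1}\frac{(2n)!}{n}\sum_{k\ge1}\omega_k^{-2n}.$$

In particular, the kurtosis of $d\lambda$ is below 3. Three symmetric examples illustrate the theorem:

- The tanh protocol used for comparison in Ref. [3] has kurtosis close to the logistic value 4.2, so it is optimal in no dissipative medium.
- The plain ramp satisfies (i) and (ii) but violates (iii).
- Three jumps of heights $s$, $1-2s$, $s$ at times $0$, $T/2$, $T$ have $F=1-2s+2s\cos(zT/2)$. They are optimal in some dissipative medium exactly when $s>1/4$, which allows arbitrarily large overshoots.

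## III. Minimal roughness

We now ask how gentle an optimal protocol can be. Let $\phi$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi(t)>0$ for $t>0$. A protocol *has modulus $\phi$* if, for some $C$,

$$|\lambda(t+h)-\lambda(t)|\le C\phi(h)\qquad\text{for all }t\in\mathbb R,\ h>0 .$$

**Theorem 2.**

*(a) There exist a dissipative medium and a duration with an optimal protocol of modulus $\phi$ if and only if*

$$\int_0^1\frac{dt}{\phi(t)}<\infty.\tag{9}$$

*(b) There exists a dissipative medium in which this happens for a set of durations that is not Lebesgue-null if and only if*

$$\int_0^1\frac{dt}{\phi(t)^2}<\infty.\tag{10}$$

*If (10) holds, a single completely monotone medium achieves this for every duration.*

Both lower bounds use only the initial rise, $|\lambda(t)|\le C\phi(t)$. Hence no optimal protocol starts with bounded speed. Even the modulus $t\ln(1/t)$ is impossible, whereas $t\ln^2(1/t)$ occurs.

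Such nearly Lipschitz optima require the duration to be tuned to the medium. For almost every duration, $\sqrt{t\ln(1/t)}$ is impossible, whereas $\sqrt t\,\ln(1/t)$ occurs at all durations in a suitable viscoelastic fluid.

The construction for (b) also answers the question of Ref. [10]. For every nonconstant, convex, nonincreasing $\Psi\ge0$, the initial jump of the optimum satisfies

$$\lambda(0)^2\,|\Psi'(0^+)|\le 4/T.\tag{11}$$

In particular, there are no end jumps when the initial slope is infinite (Appendix B2).

## IV. Application to speed-limited traps

Real actuators cannot follow singular protocols, so we next bound the work lost by starting gently. Define

$$\Lambda(h)=\int_0^\infty e^{-s}\lambda(hs)\,ds,\qquad \delta(h)^2=\int\frac{16\sin^4(\omega h/2)}{(\omega h)^2}\,\sigma(d\omega).\tag{12}$$

Here $\Lambda(h)$ measures how far the trap has moved by a time of order $h$, while $\delta$ depends only on the medium. The inequality $|2\sin(u/2)|\le|u|$ and Fubini's theorem give

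$$\delta(h)^2\le2[1-\Psi(h)],\qquad\int_0^\infty\delta(h)^2\,\frac{dh}h<\infty.\tag{13}$$

Let $W_v(T)$ be the least work among protocols with Lipschitz constant at most $v$.

**Theorem 3.** *In every dissipative medium and for almost every $T$, there are $c,h_0>0$ such that all protocols of duration $T$ satisfy*

$$\sqrt{W[\lambda]-W^*(T)}+\delta(h)\,|\Lambda(h)|\ \ge\ c\sqrt h\qquad(0<h<h_0).\tag{14}$$

*For these $T$,*

$$v^2\,[W_v(T)-W^*(T)]\to\infty\qquad(v\to\infty).\tag{15}$$

*Conversely, for each $\gamma<2$ there is a completely monotone medium with $W_v(T)-W^*(T)=O(v^{-\gamma})$ for every $T$.*

The theorem does not assume that the infimum $W^*$ is attained. Its proof compares the optimum with a copy of itself delayed by $h$. For almost every $T$, their difference carries an energy at least of order $h$, which a protocol that starts too gently cannot reproduce.

For thermal noise, $1-\Psi$ is proportional to the mean-squared displacement in the static trap, so Eq. (14) links optimal control to an equilibrium measurement. For almost every $T$, Eqs. (13) and (14) have the following consequences:

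- If $1-\Psi(h)=O(h^\alpha)$, the excess work is at least of order $v^{-2/(1+\alpha)}$. To see this, use $|\Lambda(h)|\le vh$ and take $h$ to be a small multiple of $v^{-2/(1+\alpha)}$.
- If $1-\Psi(h)=O(h)$, as for diffusive short-time motion, any optimal protocol starts with a jump. No convexity is needed.
- If $1-\Psi(h)=o(h)$, as for ballistic motion, no protocol of bounded variation attains $W^*$. This agrees with the kicks of Ref. [2].

## V. Conclusion & Outlook

Within dissipative linear media, the time-reversal symmetry of optimal protocols is one consequence of a stronger law, the reality of their spectral zeros. Theorem 1 cannot be strengthened in this class, because every protocol that passes its test is optimal somewhere. Jumps are not universal, but a singular start is, and Eqs. (9) and (10) say exactly how mild it can be.

Our proofs use only the functional (3). They therefore also apply to the excess work in linear response theory [4] whenever the relaxation function satisfies (4). For numerical optimization, they show that the search can be restricted to spectra of the form (8). We have not treated several control parameters, where the spectrum becomes vector-valued.

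## Appendix A: Theoretical proofs

We use standard facts on Hardy spaces and entire functions, for which see Ref. [15].

### 1. Preliminaries

Put $a=T/2$. Let $\mathcal M_a$ be the space of functions $f(z)=\int e^{izt}\nu(dt)$, with $\nu$ a finite complex measure on $[-a,a]$. Equip it with $\langle f_1,f_2\rangle=\int f_1\bar f_2\,d\sigma$. This is a nondegenerate inner product, because $S>0$ almost everywhere. Let $\mathcal H_a$ be the closure of $\mathcal M_a$ in $L^2(\sigma)$.

**(P1) Division.** If $f\in\mathcal M_a$ and $f(w)=0$, then $f/(z-w)$ and $zf/(z-w)$ lie in $\mathcal M_a$. This follows by integrating

$$\frac{e^{izt}-e^{iwt}}{z-w}=i\int_0^te^{izs}e^{iw(t-s)}ds$$

against $\nu$.

**(P2) Point evaluations are bounded.** By (4), there is an outer function $O$ in the Hardy space $H^2$ of the upper half-plane with $|O|^2=S$ on $\mathbb R$. For $f\in\mathcal M_a$ we have $e^{iaz}fO\in H^2$, so

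$$|e^{iaz}f(z)O(z)|^2\le\frac{\|f\|^2}{4\pi\operatorname{Im}z}\qquad(\operatorname{Im}z>0).\tag{A1}$$

Replacing $f(z)$ by $f(-z)$ covers the lower half-plane. For a real point, average the subharmonic function $\ln|f|$ over a disc. The resulting bound is finite because $\ln|O|$, the Poisson integral of $\frac12\ln S$, is integrable over half-discs. All evaluations thus extend continuously to $\mathcal H_a$.

**(P3) The minimizer.** If $f_1,f_2$ come from real measures, then $\|f_1+if_2\|^2=\|f_1\|^2+\|f_2\|^2$. Hence $W^*=\inf\{\|f\|^2:f\in\mathcal M_a,\ f(0)=1\}$. By (P2) and the Riesz theorem, there is $F_*\in\mathcal H_a$ with

$$\|F_*\|^2=W^*>0,\qquad\langle f,F_*\rangle=W^*f(0)\quad(f\in\mathcal H_a).\tag{A2}$$

Every protocol, with spectrum $F$, then satisfies $W-W^*=\|F-F_*\|^2$. In particular, there is at most one optimal protocol.

**(P4) Zeros of pole sums.** Let $0<\zeta_1<\zeta_2<\cdots\to\infty$, $c_n>0$ and $\sum c_n/\zeta_n^2<\infty$. Then $\sum c_n/(\zeta_n^2-z^2)$ has only real, simple zeros, and the positive ones alternate with the $\zeta_n$. Indeed, as a function of $z^2$, it is nonreal off the real axis, positive to the left of $\zeta_1^2$, and runs from $-\infty$ to $\infty$ with positive derivative between consecutive poles.

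### 2. Proof of: Optimality ⇒ (i) and (ii)

**Lemma 1.** *Let $F$ be the spectrum of any protocol. Let $w$ be nonreal, and let $f\in\mathcal M_a$ with $f(w)\ne0$. Then*

$$\frac{|\operatorname{Im}w|}{2|w|}\left\|\frac{z}{z-w}F_*\right\|\le\|F-F_*\|+\frac{|F(w)|}{|f(w)|}\,\|f\|.\tag{A3}$$

*Proof.* Let $\eta$ be the right side and $s=|\operatorname{Im}w|/|w|$. The function $u=F-F(w)f/f(w)$ vanishes at $w$, and $\|u-F_*\|\le\eta$. By (P1), $r=zu/(z-w)$ lies in $\mathcal M_a$. Since $r(0)=0$, Eq. (A2) gives

$$|\langle r,u\rangle|=|\langle r,u-F_*\rangle|\le\eta\|r\|.$$

On the other hand,

$$\operatorname{Im}\big(w\langle r,u\rangle\big)=\operatorname{Im}\int\frac{w\omega^2-|w|^2\omega}{|\omega-w|^2}\,|u|^2d\sigma=\|r\|^2\operatorname{Im}w .$$

Thus $\|r\|\le\eta/s$. Finally, $|\omega/(\omega-w)|\le1/s$ on $\mathbb R$, so $\|zF_*/(z-w)\|\le\|r\|+\eta/s\le2\eta/s$. ∎

Taking $f=1$ and letting $F\to F_*$ along a minimizing sequence, we obtain

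$$F_*(w)\ne0\quad\text{for all nonreal }w,\tag{A4}$$

whether or not the infimum is attained.

Now let $\lambda$ be optimal, so that $F=F_*$. Its zeros are real by (A4), and they are symmetric because $F(-\bar z)=\overline{F(z)}$. If a zero $w$ were multiple, then $f=z^2F/(z-w)^2\in\mathcal M_a$ would have $f(0)=0$ and $\langle f,F\rangle>0$, contradicting (A2). This proves (ii).

If (i) failed, a small time shift would give a second optimal protocol, contradicting (P3).

### 3. Product formula and sampling series

Assume only (i) and (ii). Hadamard's theorem and $F(-\bar z)=\overline{F(z)}$ give $F=e^{i\beta z}\prod(1-z^2/\omega_k^2)$ with real $\beta$. So $d\lambda$ is symmetric about $a+\beta$, and (i) forces $\beta=0$. This proves (8). There are infinitely many zeros, since $F$ is nonconstant and bounded on $\mathbb R$.

Put $B(z)=zF(z)$, with zeros $\omega_k$ for $k\in\mathbb Z$, where $\omega_0=0$ and $\omega_{-k}=-\omega_k$. Write $B_k=B'(\omega_k)$ and

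$$e_k(z)=\frac{B(z)}{B_k\,(z-\omega_k)}\in\mathcal M_a .$$

Then $e_k(\omega_j)=\delta_{jk}$ and $e_0=F$. Condition (iii) reads $\sum_{k\ne0}|\omega_kB_k|^{-1}<\infty$.

**Lemma 2.** *Under (i)–(iii), every $f\in\mathcal M_a$ satisfies*

$$f(z)=\sum_{k\in\mathbb Z}f(\omega_k)\,e_k(z)\qquad(z\in\mathbb C).\tag{A5}$$

*Proof.* Both $F$ and $F'$ are bounded by $Ce^{a|\operatorname{Im}z|}$. Integrating $F'$ along a segment gives the same bound for $F(z)/(z-\omega_k)$, uniformly in $k\ne0$. Since $\omega_kB/(z-\omega_k)=z^2F/(z-\omega_k)-zF$, we get

$$|e_k(z)|\le\frac{C(1+|z|)^2e^{a|\operatorname{Im}z|}}{|\omega_kB_k|}.$$

So the series converges absolutely and locally uniformly, to a function of exponential type.

First take $f=e^{izt}$ with $|t|<a$, and set

$$H(z)=\frac{e^{izt}}{B(z)}-\sum_k\frac{e^{i\omega_kt}}{B_k(z-\omega_k)} .$$

This function is entire and is a quotient of functions of exponential type. By Lindelöf's theorem it has exponential type. On each nonreal ray from the origin, the sum tends to zero by dominated convergence.

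To treat the first term, let $V$ be the total variation of $\lambda$. The function $\ln(V/|e^{iaz}F|)$ is harmonic and nonnegative in the upper half-plane. It therefore equals $\tau\operatorname{Im}z$, with $\tau\ge0$, plus a nonnegative Poisson integral that is $o(|z|)$ on rays. If $\tau>0$, the Paley–Wiener theorem would make $d\lambda$ vanish on $[0,\tau)$, contrary to (i). Since $F$ is even, $|F(z)|=e^{a|\operatorname{Im}z|+o(|z|)}$ on every nonreal ray.

Thus $H\to0$ on the four diagonal rays. The Phragmén–Lindelöf and Liouville theorems give $H=0$.

For fixed $z$ the series converges uniformly in $t$, so the identity extends to $|t|\le a$. Integrating it against a measure gives (A5). ∎

We use the following consequence twice. Suppose the $e_k$ are orthogonal in $L^2$ of some measure, with squared norms $p_k$ and $\sum p_k<\infty$. Then (A5) also converges in that space, so

$$\langle f_1,f_2\rangle=\sum_kp_k\,f_1(\omega_k)\overline{f_2(\omega_k)}\qquad(f_1,f_2\in\mathcal M_a).\tag{A6}$$

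If $p_{-k}=p_k$, choosing exponentials for $f_1$ and $f_2$ yields Eq. (6).

### 4. Proof of: Optimality ⇒ (iii), (6) and (7)

Let $\lambda$ be optimal and put $p_k=\|e_k\|^2=p_{-k}>0$. If $f\in\mathcal M_a$ vanishes at $\omega_k$, then $\langle f,e_k\rangle=0$. For $k=0$ this is (A2). For $k\neq0$ it follows from (A2) and

$$B_k\langle f,e_k\rangle=\big\langle zf/(z-\omega_k),\,F\big\rangle .$$

Applying this to $f-f(\omega_k)e_k$ gives $\langle f,e_k\rangle=p_kf(\omega_k)$ for every $f\in\mathcal M_a$. In particular, the $e_k$ are orthogonal.

Bessel's inequality for the function $1$ gives $\sum p_k\le1$. Bessel's inequality for the vector representing evaluation at $i$ gives

$$\sum_k\frac{|e_k(i)|^2}{p_k}=|B(i)|^2\sum_k\frac1{p_kB_k^2(1+\omega_k^2)}<\infty .$$

These two bounds imply (iii) by Cauchy–Schwarz. Equation (A6) now applies. It gives (6) and, at $t=0$, the normalization in (7).

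### 5. Proof of: (i)–(iii) ⇒ Optimality in a dissipative medium

Weights satisfying (7) exist: take $p_0=1/2$ and $p_k\propto|\omega_kB_k|^{-1}$ for $k\ne0$. Given any weights satisfying (7), set $p_{-k}=p_k$ and $q_k=1/(p_kB_k^2)$, and define

$$R(z)=-\frac{q_0}z+\sum_{k\ge1}\frac{2q_kz}{\omega_k^2-z^2},\qquad\theta=\frac{-1}{R+i},\qquad S(\omega)=\frac{|\theta(\omega)|^2}{\pi B(\omega)^2}.\tag{A7}$$

The series converges by (7). The function $R$ is odd, real on $\mathbb R$, and has positive imaginary part in the upper half-plane. Hence $\theta$ is analytic and bounded by 1 on the closed upper half-plane. Near $\omega_k$ we have $\theta(z)\sim(z-\omega_k)/q_k$, and on $\mathbb R$ we have $\operatorname{Im}\theta=|\theta|^2$.

It follows that $S$ is even, continuous and positive, and that

$$\int e_je_k\,S\,d\omega=\frac1{\pi B_jB_k}\operatorname{Im}\ \mathrm{p.v.}\!\int\frac{\theta(\omega)\,d\omega}{(\omega-\omega_j)(\omega-\omega_k)}=p_k\delta_{jk}.$$

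For the last step, close the contour in the upper half-plane. If $j\ne k$, there is no pole. If $j=k$, there is a simple pole on the axis, and the principal value is $i\pi/q_k$.

Thus (A6) holds for $\sigma=S\,d\omega$. It gives $\int S=1$ and Eq. (6). Condition (4) holds because $|B(\omega)|\le C|\omega|$ and because a nonzero bounded analytic function has a convergent logarithmic integral.

In any medium obeying (6), a protocol with spectrum $f$ costs $\sum p_k|f(\omega_k)|^2\ge p_0$, with equality for $f=F$. So $\lambda$ is optimal and $W^*=p_0$.

For the trajectory, extend the right side of (6) to all $t$. This leaves $x$ unchanged on $[0,T]$. Since $F(\omega_k)=0$ for $k\ne0$, Eq. (2) then gives $x=1-p_0$ for all $t\ge T$. The Laplace transform of (2) therefore yields

$$G(z)=F(z)\sum_{k\ge1}\frac{2p_k\omega_k^2}{\omega_k^2-z^2}.$$

The poles cancel the zeros of $F$, and (P4) locates the zeros of $G$. This completes the proof of Theorem 1. ∎

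### 6. Proof of: Lower bound for every duration

Let $\lambda$ be optimal and $0<h\le T$. Note that $F(i/h)=e^{a/h}\Lambda(h)$. Apply (A5) at $z=i/h$ to

$$f(z)=e^{-iaz}\,\frac{e^{izh}-1}{izh}\in\mathcal M_a .$$

We have $f(i/h)=e^{a/h}(1-e^{-1})$ and $|f(\omega)|\le\min(1,2/|h\omega|)\le\sqrt{5/(1+h^2\omega^2)}$. Therefore

$$\frac{1-e^{-1}}{|\Lambda(h)|}\le\sum_k\frac{\sqrt5}{|B_k|\,(1+h^2\omega_k^2)} .$$

For $k\neq0$, the $k$th term has integral at most $\sqrt5\,\pi/(2|\omega_kB_k|)$ over $h>0$. By (iii), $\int_0^Tdh/|\Lambda(h)|<\infty$.

If $|\lambda|\le C\phi$, Jensen's inequality gives $|\Lambda(h)|\le C\phi(h)$. Hence (9) is necessary. ∎

### 7. Proof of: Lower bounds for almost every duration

Let $N(a)$ be the squared norm of evaluation at $i$ on $\mathcal H_a$. It is finite by (P2) and nondecreasing in $a$, so it has a finite derivative almost everywhere. Fix such an $a$.

For small $h$, put $d_h=2\sin(zh/2)\,F_*\in\mathcal H_{a+h/2}$. For $f\in\mathcal M_{a-h/2}$, Eq. (A2) gives

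$$\langle f,d_h\rangle=\langle2\sin(zh/2)f,\,F_*\rangle=0 .$$

Moreover, $|d_h(i)|\ge h|F_*(i)|>0$ by (A4). The squared norms of a functional on orthogonal subspaces add, so

$$N(a+h/2)-N(a-h/2)\ \ge\ \frac{h^2|F_*(i)|^2}{\|d_h\|^2}.$$

The left side is $O(h)$. Hence $\|d_h\|\ge c_1\sqrt h$ for small $h$, with $c_1>0$. Since $|2\sin(\omega h/2)|\le\sqrt5\,|\omega/(\omega-i/h)|$, it follows that

$$\left\|\frac z{z-i/h}F_*\right\|\ge c_1\sqrt{h/5}.$$

Now apply Lemma 1 with $w=i/h$ and

$$f(z)=e^{-iaz}\,\frac{(e^{izh}-1)^2}{izh},$$

which lies in $\mathcal M_a$ for $2h\le T$. Here $\|f\|=\delta(h)$ and $|F(w)/f(w)|=|\Lambda(h)|/(1-e^{-1})^2$. This proves (14).

For an optimal protocol, (14) gives $|\Lambda(h)|^{-2}\le\delta(h)^2/(c^2h)$, which is integrable near zero by (13). Together with $|\Lambda|\le C\phi$, this shows that (10) is necessary.

For a protocol of speed at most $v$, we have $|\Lambda(h)|\le vh$. Setting $h=M/v^2$ in (14) gives, for large $v$,

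$$v\sqrt{W_v-W^*}\ \ge\ c\sqrt M-M\,\delta(M/v^2).$$

Let $v\to\infty$ and then $M\to\infty$ to obtain (15). ∎

## Appendix B: Media that attain the bounds

Replacing $\phi$ by $\min(\phi,\phi(1))$, we may write $\phi(t)=\int\min(t,s)\,\rho(ds)$ with a positive measure $\rho$ on $(0,1]$. Define the completely monotone function $g(t)=\int e^{-t/s}\rho(ds)$. Comparing integrands gives

$$\tfrac12\phi(h)\le\int_0^hg(t)\,dt\le\phi(h),\qquad\tfrac12\phi(h)\le\tilde g(1/h)\le\phi(h).\tag{B1}$$

The ratio $\phi(t)/t$ is nonincreasing. Under either (9) or (10), it must diverge as $t\to0$.

### 1. A single duration

Assume (9). Take $T=2$ and $\dot\lambda(t)\propto g(t)+g(2-t)$. This protocol has modulus $\phi$ by (B1), and it satisfies (i). Its spectrum is proportional to

$$U(z)=\int_0^1[g(1-u)+g(1+u)]\cos zu\,du .$$

By Theorem 1, it suffices to verify (ii) and (iii).

*Condition (ii).* We use the classical argument of Hurwitz and Pólya [16]. With $\zeta_n=(n+\frac12)\pi$, the Fourier series

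$$\cos zu=\cos z\sum_{n\ge0}\frac{2(-1)^n\zeta_n}{\zeta_n^2-z^2}\cos\zeta_nu$$

converges boundedly on $0<u<1$. Integration gives $U(z)=\cos z\sum c_n/(\zeta_n^2-z^2)$, where

$$c_n=2\zeta_n\int_0^1[g(t)+g(2-t)]\sin\zeta_nt\,dt .$$

The bracket is positive and, by strict convexity of $g$, strictly decreasing on $(0,1)$. So $c_n>0$, and (P4) gives (ii).

*Condition (iii).* For $\omega>0$ we have $U(\omega)=\operatorname{Re}[e^{i\omega}J(\omega)]$, with

$$J(\omega)=\int_0^2e^{-i\omega t}g(t)\,dt=\int\frac{s\,\rho(ds)}{1+i\omega s}-e^{-2i\omega}\int\frac{s\,e^{-2/s}\rho(ds)}{1+i\omega s}.$$

In the first term, the integrand stays in one quadrant and has modulus at least $\min(s,1/\omega)/\sqrt2$. This term therefore has modulus at least $\phi(1/\omega)/2$. Its derivative has modulus at most $\phi(1/\omega)/\omega$. The second term and its derivative are $O(1/\omega)=o(\phi(1/\omega))$, because $g(2)<\infty$.

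Consequently, $|J|\ge\phi(1/\omega)/3$ for large $\omega$, and $J'/J\to0$. We can thus write $U=|J|\cos\vartheta$ with $\vartheta'\to1$. It follows that $\omega_{k+1}-\omega_k\to\pi$ and that $|U'(\omega_k)|\ge\phi(1/\omega_k)/4$ for large $k$.

The function $1/[\omega^2\phi(1/\omega)]$ is decreasing, and

$$\int_1^\infty\frac{d\omega}{\omega^2\phi(1/\omega)}=\int_0^1\frac{dt}{\phi(t)}<\infty .$$

So (iii) holds, and Eq. (A7) supplies the medium. This completes the proof of Theorem 2(a). ∎

### 2. Convex relaxation functions

We use two published results for a continuous, nonconstant, nonincreasing $\Psi\ge0$ on $[0,\infty)$:

- If $\Psi$ is convex, then for each $T$ there is a unique optimal protocol, and $d\lambda$ is a probability measure [9, Theorem 2.24].
- If $\Psi$ is completely monotone, then $d\lambda$ has on $(0,T)$ a density that is convex and symmetric about $T/2$ [10, Theorem 4(b)].

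Let $\Psi$ be convex, with $\Psi(0)=1$. Compress the optimal protocol of duration $T+h$ by the factor $r=T/(T+h)$. Convexity gives

$$\Psi(rt)-\Psi(t)\le\frac{1-r}r\,[1-\Psi(rt)]\le\frac hT .$$

Since $d\lambda$ is a probability measure,

$$W^*(T)\le W^*(T+h)+h/T.\tag{B2}$$

Now let $\lambda$ be optimal for duration $T$, and let $\nu_h$ be $d\lambda$ minus its delay by $h$. The average of $\lambda$ and its delay is a protocol of duration $T+h$. The parallelogram law and (B2) give

$$\iint\Psi(t-s)\,\nu_h(dt)\,\nu_h(ds)\le4\,[W^*(T)-W^*(T+h)]\le\frac{4h}T.\tag{B3}$$

To prove (11), write $\Psi(t)=\Psi(\infty)+\int(\ell-|t|)_+\,\mu(d\ell)$, where $\mu\ge0$ has total mass $|\Psi'(0^+)|$. The energy of $\nu_h$ for the kernel $(\ell-|t|)_+$ equals $\int\nu_h((s-\ell,s])^2\,ds$. For $\ell\ge h$ and $0\le s<h$, the integrand is $\lambda(s)^2\ge\lambda(0)^2$. So (B3) gives $\lambda(0)^2\mu([h,\infty))\le4/T$. Letting $h\to0$ proves (11). By uniqueness and time reversal, the final jump equals the initial one. ∎

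### 3. All durations

Assume (10). We build the medium from a prescribed Wiener–Hopf factor, an idea familiar from Lévy processes with completely monotone jumps [17]. The function

$$b(y)=1+y\tilde g(y)=1+\int\frac{ys}{1+ys}\,\rho(ds)$$

is a complete Bernstein function, so its reciprocal is a Stieltjes function [18, Theorem 7.3]. Since $b(0^+)=1$ and $b(\infty)=\infty$, this means that $1/b=\tilde\chi$ for a completely monotone $\chi$ with integral one.

The Laplace transforms show that $\chi*(1+g)=1$. As $\chi$ is decreasing, (B1) gives $\chi(t)\le2/\phi(t)$. By (10) and integrability at infinity, $\chi\in L^2(0,\infty)$. Define

$$\Psi(t)=\|\chi\|_2^{-2}\int_0^\infty\chi(s)\,\chi(s+|t|)\,ds .$$

This function is continuous and completely monotone, with $\Psi(0)=1$. Its spectral density is $|O|^2$, where $O(z)=C_0/b(-iz)$ is a nonzero function in $H^2$. So the medium satisfies (4), and (A1) holds with this $O$.

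Let $\lambda$ be optimal for any duration $T$. Apply (A1), for duration $T+h$, to the spectrum of $\nu_h$ at $z=i/h$. Since $\int e^{-t/h}\nu_h(dt)=(1-e^{-1})\Lambda(h)$, Eqs. (B3) and (B1) give

$$\lambda(h)\le e\,\Lambda(h)\le\frac{C\,h\,b(1/h)}{\sqrt T}\le\frac{C'\phi(h)}{\sqrt T}\qquad(0<h\le1),\tag{B4}$$

with $C'$ independent of $T$. In particular, there are no end jumps. The velocity is convex and symmetric, so $\lambda(t+h)-\lambda(t)\le\lambda(h)$ for all $t$. Hence $\lambda$ has modulus $\phi$. This completes the proof of Theorem 2(b). ∎

### 4. Sharpness of the speed-limit exponent

It suffices to take $1<\gamma<2$. Use the medium of Appendix B3 with $\phi(t)=t^{1-1/\gamma}$, which satisfies (10).

For small $h$, average the optimal protocol of duration $T-h$ over delays distributed uniformly in $[0,h]$. The result has duration $T$. By (B4), its speed is at most $C_T\,\phi(h)/h=C_T\,h^{-1/\gamma}$. By convexity of $W$ and (B2), its work is at most

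$$W^*(T-h)\le W^*(T)+\frac h{T-h}.$$

Choosing $h=(C_T/v)^\gamma$ gives $W_v-W^*=O(v^{-\gamma})$. This completes the proof of Theorem 3. ∎
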